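# Accelerated Gradient Methods with Oscillating Momentum: Effective Friction and a Cube Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case convergence exponents of Nesterov-type methods whose momentum coefficient oscillates, in both the strongly convex and general convex settings. If the period is short compared with $(L/\mu)^{1/4}$ or, respectively, with the square root of the iteration count, then only the mean friction matters. If the period is long, then the mean is replaced by a strictly smaller effective friction, which we characterize for every periodic profile. For symmetric unimodal profiles, a monotonicity formula shows that the worst case is a bouncing ball. In particular, extra friction applied for a fraction $\theta$ of the time counts with weight $\theta$ for short periods and $\theta^3$ for long ones. Finally, we exhibit momentum sequences which achieve the $O(1/k^2)$ rate although no Lyapunov analysis with bounded memory can establish any polynomial rate.

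## 1 Introduction

In an accelerated gradient method with momentum coefficient $\sigma_k$, the number $\epsilon_k=1-\sigma_k$ acts as friction. Its role is well understood when it varies regularly. For example, the rule $\sigma_k=k/(k+r+1)$ gives the $O(1/k^2)$ rate on smooth convex functions when $r\ge2$ (Su et al., 2016).

Fu and Tan (2023) observed that such regularity is unnecessary. Their Lemma 1 alternates two momentum rules from one iteration to the next, so that $k\epsilon_k$ has no limit, and yet their sufficient conditions for acceleration hold. In that example, each rule accelerates on its own. This suggests a question. *If a weak rule is alternated with a strong one, how much friction does the algorithm experience, and does it matter how long each rule is kept?*

We answer this question with matching upper and lower bounds.

- We find the exact worst-case exponents for fast and for slow periodic friction (Theorems 1 and 3). The two regimes are governed by different averages. Changing only the length of the period can therefore destroy acceleration.
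- We compute the slow average explicitly for symmetric unimodal profiles (Theorem 2). For two rules $r_1<r_2$ used equally often, the threshold for acceleration moves from $(r_1+r_2)/2=2$ to $(7r_1+r_2)/8=2$.
- We show that acceleration in the slow regime can be impossible to prove by comparing only nearby iterates and the minimizer (Theorem 4).

The closest exact results concern constant momentum (Pokutta and Stellato, 2026; Pasechnyuk-Vilensky and Takáč, 2026). Like these authors, we obtain lower bounds by interpolating a prescribed trajectory, and like the latter we add one coordinate to start it from rest. Their spectral analysis relies on time invariance, which is absent here.

Our upper bounds use a virial inequality, whose continuous form was used by Wang et al. (2026) to analyze time averages of Hamiltonian flow. Cubes of interval lengths also occur in qualitative stability criteria for intermittently damped oscillators (Pucci and Serrin, 1994). Section 5 outlines our analyses, and the Supplement gives the proofs.

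**Notation.** Let $\mathcal F^1_L$ be the class of convex functions with $L$-Lipschitz gradient, and $\mathcal S^1_{\mu,L}$ its $\mu$-strongly convex subclass. We write $x^*$ for a minimizer, $f^*=f(x^*)$, $s$ for the stepsize, and $q=\mu s$, with $q=0$ in the general convex setting. A bar denotes the mean of a 1-periodic function. A *friction profile* is a 1-periodic, Riemann integrable function $\rho\ge0$ with $\bar\rho>0$. Positive constants $c,C$ may change from line to line.

## 2 Acceleration for strongly convex functions

### 2.1 Review of constant momentum

Throughout, we fix $\beta>1/2$ and $h=sL\in(0,1/\beta]$, and consider the following algorithm from the class of Fu and Tan (2023):

$$
y_{k+1}=x_k-\beta s\nabla f(x_k),\qquad x_{k+1}=x_k-s\nabla f(x_k)+\sigma_{k+1}(y_{k+1}-y_k),\tag{1}
$$

with $y_0=x_0$ and $\sigma_k\in[0,1]$. The parameter $\beta$ controls the gradient correction, and $\beta=1$ gives Nesterov's method. We measure performance by

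$$
W_k=\sup\frac{f(x_k)-f^*}{L\|x_0-x^*\|^2},
$$

where the supremum is over all dimensions, all $x_0\ne x^*$, and all $f$ in the class under discussion.

For $\mathcal S^1_{\mu,L}$ and constant friction $\epsilon_k=\rho\sqrt q$, the exponential decay rate of $W_k$ is asymptotic, as $q\to0$, to

$$
\min\Big\{\tfrac23\rho,\ \rho-\sqrt{(\rho^2-4)_+}\Big\}\sqrt q .
$$

This expression appears for the limiting ODE in Aujol et al. (2022). For Nesterov's choice $\rho=2$, the constant $4/3$ is due to Gannot (2022), and Pokutta and Stellato (2026) proved it sharp. Pasechnyuk-Vilensky and Takáč (2026) treated general constant parameters.

### 2.2 Main results

For a curve $X$ in a Hilbert space, write $\Gamma_X(t,\tau)=\frac12\|X(t)-X(\tau)\|^2$. We call a bounded measurable 1-periodic function $K\ge0$ with $\bar K>0$ a *kinetic profile* if there is a Lipschitz curve $X$ on $\mathbb R$ such that

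$$
\Gamma_X(t+1,\tau+1)=\Gamma_X(t,\tau),\qquad \partial_\tau^2\Gamma_X(t,\tau)\le 3K(\tau)-K(t),\tag{2}
$$

the inequality holding in the sense of distributions. Section 4 explains the mechanical meaning of (2). The *effective friction* of a friction profile $\rho$ is

$$
\rho_{\rm eff}=\inf\big\{\overline{\rho K}/\bar K:\ K\text{ is a kinetic profile}\big\}.
$$

**Theorem 1.** *Consider (1) on $\mathcal S^1_{\mu,L}$ with $\epsilon_k=\sqrt q\,\rho(k/P)$, where $\rho$ is a friction profile and the integer $P=P(q)$ tends to infinity as $q\to0$. Assume one of the following.*

- *(F) $Pq^{1/4}\to0$. In this case put $\rho_*=\bar\rho$.*
- *(S) $Pq^{1/4}\to\infty$ and $Pq^{1/2}\to0$. In this case put $\rho_*=\rho_{\rm eff}$.*

*Then the lower and upper limits of $-k^{-1}\log W_k$ as $k\to\infty$ are both $(R+o(1))\sqrt q$ as $q\to0$, where*

$$
R=\min\Big\{\tfrac23\rho_*,\ \bar\rho-\sqrt{(\bar\rho^2-4)_+}\Big\}.
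$$

The next result evaluates the effective friction.

**Theorem 2.** *Let $\rho$ be a friction profile.*

*(i) We have $0<\rho_{\rm eff}\le\bar\rho$, and $\rho_{\rm eff}=\bar\rho$ only if $\rho$ is constant almost everywhere.*

*(ii) If $\rho$ is even and non-increasing on $[0,1/2]$, then*

$$
\rho_{\rm eff}=12\int_{-1/2}^{1/2}t^2\rho(t)\,dt.
$$

*In particular, if $\rho=\rho_2$ on an interval of length $\theta$ and $\rho=\rho_1\le\rho_2$ on the rest of the period, then $\rho_{\rm eff}=\rho_1+\theta^3(\rho_2-\rho_1)$.*

For example, suppose that Nesterov's friction $2\sqrt q$ is doubled on half of each period and switched off on the other half. Then $R=4/3$ in case (F), as for the original method, whereas $R=1/3$ in case (S).

## 3 Acceleration for general convex functions

### 3.1 Review of vanishing friction

On $\mathcal F^1_L$, the standard rules have $k\epsilon_k\to\rho=r+1$. They give $W_k=O(k^{-2})$ for $\rho\ge3$ and, as shown by Shi et al. (2022),

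$$
\min_{i\le k}\|\nabla f(x_i)\|^2=O\big(L^2\|x_0-x^*\|^2/k^3\big).\tag{3}
$$

For $\rho<3$, the known exponent is $2\rho/3$ (Attouch et al., 2019; Apidopoulos et al., 2020).

More general sequences are written as $\sigma_{k+1}=(\alpha_k-1)/\alpha_{k+1}$. Acceleration is then derived from $\alpha_k=\Omega(k)$ and the recursive condition $\alpha_{k+1}(\alpha_{k+1}-1)\le\alpha_k^2$ (Attouch and Cabot, 2018; Fu and Tan, 2023). That condition is only sufficient, and it restricts every individual iteration.

### 3.2 Main results

**Theorem 3.** *Consider (1) on $\mathcal F^1_L$ with $k\epsilon_k$ bounded. Assume one of the following.*

- *(F) The indices can be split into consecutive blocks, the block starting at $a$ having length $o(\sqrt a)$, such that the block averages of $k\epsilon_k$ converge to some $\bar\rho>0$. In this case put $\rho_*=\bar\rho$.*
- *(S) $k\epsilon_k=\rho(k^{1-p})+o(1)$ for a friction profile $\rho$ and some $p\in(1/2,1)$. In this case put $\rho_*=\rho_{\rm eff}$.*

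*If $\rho_*>3$, then $W_k=\Theta(k^{-2})$ and (3) holds. If $\rho_*\le3$, then $W_k=k^{-2\rho_*/3+o(1)}$.*

The sequence $\rho(k^{1-p})$ has a local period of order $k^p$. For $0<p<1/2$ it satisfies (F). Combining Theorems 2 and 3 therefore answers the question in the Introduction.

**Corollary 1.** *Let $-1\le r_1<r_2$ and $\theta,p\in(0,1)$. Take $\sigma_k=k/(k+r+1)$, with $r=r_2$ when the fractional part of $k^{1-p}$ is less than $\theta$, and $r=r_1$ otherwise. Put*

$$
r_*=\begin{cases}r_1+\theta\,(r_2-r_1),&p<1/2,\\ r_1+\theta^3(r_2-r_1),&p>1/2.\end{cases}
$$

*Then $W_k=\Theta(k^{-2})$ if $r_*>2$, and $W_k=k^{-2(r_*+1)/3+o(1)}$ otherwise.*

Take $r_1=1$, $r_2=5$ and $\theta=1/2$. Switching at every iteration, or after blocks of length about $k^{0.49}$, gives the rate $k^{-2}$. Switching after blocks of length about $k^{0.51}$ gives only $k^{-5/3+o(1)}$.

A usual Lyapunov analysis proves each contraction step from a bounded number of consecutive iterates and $x^*$. The next result shows that such analyses miss some accelerated methods entirely.

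**Theorem 4.** *In case (S) of Theorem 3, suppose that $\rho$ vanishes on an interval of length greater than $1/3$. For every $e>0$ and every integer $n_0$, there are triples $(x_k,g_k,f_k)_{k\ge0}$, with $x_k,g_k$ in a Hilbert space, such that:*

- *they obey (1) with $g_k$ in place of $\nabla f(x_k)$;*
- *any $n_0$ consecutive triples are points, gradients and values of a function in $\mathcal F^1_L$ with $x^*=0$ and $f^*=0$;*
- *$f_k\ge ck^{-e}$ for all large $k$.*

For example, take $r_1=-1$, $r_2>23$, $\theta=1/2$ and $p>1/2$ in Corollary 1. The method achieves $O(k^{-2})$. However, an argument with bounded memory would also apply to the triples in Theorem 4, so it cannot prove any polynomial rate. For time-invariant methods, by contrast, certificates with finite memory always approach the exact linear rate (Pasechnyuk-Vilensky and Takáč, 2026, Theorem 4.7).

## 4 Hamiltonian interpretation and ODE comparison

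This section is explanatory and is not used in the proofs.

On the time scale of the limiting ODE, the period tends to zero in both (F) and (S). The averaged ODE has friction $\bar\rho\sqrt\mu$ or $\bar\rho/t$ and does not distinguish the two cases. The difference is caused by objectives on which the iterates slow down whenever the friction is high.

Friction has little effect within one period, so the motion resembles a Hamiltonian flow $X''=-\nabla f(X)$. Write $K=\frac12\|X'\|^2$. Convexity and conservation of $f(X)+K$ give

$$
\partial_\tau^2\Gamma_X(t,\tau)=2K(\tau)+\langle\nabla f(X(\tau)),X(t)-X(\tau)\rangle\le3K(\tau)-K(t).
$$

This is (2). Thus $\rho_{\rm eff}$ measures how well a motion in a convex potential can avoid friction. We will deduce from (2) that

$$
l\mapsto l^{-3}\int_{t_0-l}^{t_0+l}K(t)\,dt\quad\text{is non-increasing for every }t_0.\tag{4}
$$

During its flight, a bouncing ball with apex at time $t_0$ keeps this quantity constant. This is the source of the cube.

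Avoiding friction has a price. Changing speed within $P$ iterations requires large gradients, and the gradient correction then dissipates a fraction of order $P^{-2}$ of the energy per iteration. Friction dissipates a fraction of order $\sqrt q$ or $1/k$. The two are equal at $P\asymp q^{-1/4}$ or $P\asymp\sqrt k$.

## 5 Outlines of the analyses

Assume $x^*=0$ and $f^*=0$, and define

$$
G_k=s\nabla f(x_{k-1}),\quad \varphi_k=sf(x_{k-1})-\tfrac\beta2\|G_k\|^2,\quad v_k=x_k-y_k,\quad d_k=y_k-y_{k-1},\quad K_k=\tfrac12\|d_k\|^2 .
$$

Then (1) becomes

$$
d_k=v_{k-1}-\beta G_k,\qquad v_k=v_{k-1}-G_k-\epsilon_kd_k,\qquad v_0=0.\tag{5}
$$

Add an index $*$ with $(y_*,G_*,\varphi_*)=(0,0,0)$. With $\zeta=1/h-\beta\ge0$, put

$$
\begin{aligned}
D_{ij}&=\varphi_i-\varphi_j-\langle G_j,y_i-y_j\rangle,\\
Q_{ij}&=D_{ij}-\frac\zeta2\|G_i-G_j\|^2-\frac{qh}{2(h-q)}\|y_i-y_j-\zeta(G_i-G_j)\|^2 .
\end{aligned}
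$$

We use Theorem 4 of Taylor et al. (2017), rewritten through $x_{k-1}=y_k+\beta G_k$. It states that finitely many such data come from a function in $\mathcal S^1_{\mu,L}$ (or $\mathcal F^1_L$ if $q=0$) if and only if all $Q_{ij}\ge0$. Minimizing the last two terms over $G_i-G_j$ shows that every run of (1) satisfies

$$
D_{ij}\ge\frac{q}{2(1+q\zeta)}\|y_i-y_j\|^2\ge0.\tag{6}
$$

In particular, $0\le\varphi_k\le\langle G_k,y_k\rangle$.

We treat the two settings together. In the strongly convex setting, $\lambda_k=\sqrt q$ and $o(1)$ refers to $q\to0$, uniformly in $k$. In the general convex setting, $\lambda_k=1/k$ and $o(1)$ refers to $k\to\infty$. In both, $\epsilon_k=O(\lambda_k)$.

### 5.1 Upper bounds

All estimates here are uniform in $f$, $x_0$ and the dimension.

**Step 1. Deriving an energy identity.** Put $b=\beta-1/2$ and

$$
u_k=v_{k-1}-G_k=d_k+(\beta-1)G_k,\qquad E_k=\varphi_k+\tfrac12\|u_k\|^2+\tfrac b2\|G_k\|^2 .
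$$

**Lemma 1.** *Any data obeying (5) satisfy*

$$
E_k-E_{k+1}=D_{k,k+1}+\tfrac b2\big(\|G_k\|^2+\|G_{k+1}\|^2\big)+\epsilon_k(2-\epsilon_k)K_k+(\beta-1)\epsilon_k\langle G_k,d_k\rangle.\tag{7}
$$

*For a run of (1), each of $sf(x_{k-1})$, $\varphi_k$, $K_k$, $\|G_k\|^2$, $\|v_{k-1}\|^2$ and $\|v_k\|^2$ is at most $CE_k$. Moreover, when $\epsilon_k$ is small,*

$$
E_k-E_{k+1}\ge\tfrac b4\|G_k\|^2+2\epsilon_k(1-C\epsilon_k)K_k\ge0.\tag{8}
$$

**Step 2. Bounding the dissipation over a block.** Split the indices into blocks $I=\{a,\dots,a+N-1\}$ and write $\lambda=\lambda_a$. In case (F), use single periods for Theorem 1 and the given blocks for Theorem 3, so that $\lambda N^2=o(1)$. In case (S), each block consists of $n$ full periods, with $n$ fixed below. In all cases,

$$
\lambda N=o(1),\qquad \sum_{k\in I}\epsilon_k=(\bar\rho+o(1))\lambda N.\tag{9}
$$

**Lemma 2.** *Given $C_0,\eta>0$, we can choose $n$ such that the following holds. Write $E=E_a$ and $\delta=E_a-E_{a+N}$, and suppose that $\delta\le C_0\lambda NE$. Then, for $k\in I$,*

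$$
v_{k-1}=d_k+o(\sqrt E),\qquad v_k=d_k+o(\sqrt E),\qquad\varphi_k=E-K_k+o(E).\tag{10}
$$

*If also a vector $U$ and a number $J$ satisfy $\|U\|^2\le C_0E$ and $\langle U,d_k\rangle-\frac12\|U\|^2=J+o(E)$ on $I$, then*

$$
\delta\ge2\lambda\sum_{k\in I}\big[\rho_*(K_k-J)+\bar\rho J\big]-(\eta+o(1))\lambda NE.\tag{11}
$$

The vector $U$ represents a steady drift, which is subject to the full mean friction.

**Step 3. Constructing Lyapunov functions.** Let $\pi_k=\langle y_{k-1},v_{k-1}\rangle$ and $m_k=\frac12\|y_{k-1}\|^2$. By (5),

$$
\pi_{k+1}-\pi_k=\langle d_k,v_{k-1}\rangle-\langle G_k+\epsilon_kd_k,y_k\rangle,\qquad m_{k+1}-m_k=\langle d_k,y_k\rangle-K_k.\tag{12}
$$

In Supplement I we combine $E_k$, $\pi_k$ and $m_k$ into functions that decrease from block to block.

### 5.2 Lower bounds

**Step 1. Smoothing a kinetic profile.** Call a kinetic profile *strict* if $K$ and $X$ are smooth, all derivatives of $X$ of positive order are bounded, and the inequality in (2) holds with a uniform margin $c_0>0$. Positive constants are strict, with $X=0$.

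**Lemma 3.** *Every kinetic profile is an $L^1[0,1]$ limit of strict ones. A strict profile satisfies $\|X'\|^2\le2K-c_0$ and $K\le3\bar K-c_0$.*

**Step 2. Constructing a frictionless motion.** Let $\Xi=(\Xi_j)_{j\in\mathbb Z}$ be a smooth curve in an orthogonal sum of Hilbert spaces $\mathcal H_j$. Suppose that $\Xi$ and each of its derivatives are bounded, that $\Xi_j$ is supported in $[j-\ell,j+\ell]$ for a fixed $\ell$, and that $K_\Xi=\frac12\|\Xi'\|^2$ is positive and 1-periodic. Define

$$
\Delta(t,\tau)=3K_\Xi(\tau)-K_\Xi(t)-\partial_\tau^2\Gamma_\Xi(t,\tau)=-\int_\tau^t\!\!\int_\tau^u\langle\Xi'''(u'),\Xi'(u)\rangle\,du'\,du.\tag{13}
$$

The second equality follows by differentiating in $t$. We call $\Xi$ a *model with energy* $\mathcal E$ if, for some $c>0$,

$$
c\le\mathcal E-K_\Xi\le-\langle\Xi'',\Xi\rangle-c,\qquad \Delta(t,\tau)\ge c\min\{1,(t-\tau)^2\}.\tag{14}
$$

For a *local model*, the bound on $\Delta$ is required only when $|t-\tau|\le c$.

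**Lemma 4.** *Let $K$ be smooth, positive and 1-periodic, and let $\max K<\mathcal E<3\bar K$. There are local models with energy $\mathcal E$ and with $K_\Xi$ arbitrarily close to $K$ in the uniform norm. They are models if $K$ is a strict kinetic profile, and $K_\Xi$ is constant if $K$ is constant.*

**Step 3. Converting the motion into a run of the algorithm.**

**Lemma 5.** *Take a model with energy $\mathcal E$. In case (S), put $e=2\,\overline{\rho K_\Xi}/\mathcal E$. In case (F), assume that $K_\Xi$ is constant and put $e=2\bar\rho K_\Xi/\mathcal E$. Let $w_k=k^{-e}$ in the general convex setting, and let $w_k=\exp(-e\sqrt q\,k)$, with $q$ small, in the strongly convex setting.*

*Then there are data obeying (5), with all $Q_{ij}\ge0$ and with $\varphi_k\ge cw_k$ for large $k$. For a local model and any prescribed $n_0$, the same holds with $Q_{ij}\ge0$ required only when $|i-j|\le n_0$ or $*\in\{i,j\}$.*

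## 6 Conclusion

Oscillating momentum is averaged in two different ways, according to whether the gradient correction prevents the iterates from changing speed within a period. Our results give the worst-case exponent in both regimes.

Several questions remain. We have not treated the borderline period $P\asymp q^{-1/4}$ or $P\asymp\sqrt k$, nor decided whether $O(k^{-2})$ holds when $\rho_*=3$. We have no closed form for $\rho_{\rm eff}$ for general profiles. Our lower bounds let the dimension grow with $k$, and the rates in a fixed dimension may be better.

---

# Supplementary Material

## I Technical details for the upper bounds

### I.1 Proof of Lemma 1

By (5) and the definition of $u_{k+1}$,

$$
\begin{aligned}
\varphi_k-\varphi_{k+1}&=D_{k,k+1}-\langle G_{k+1},v_k\rangle+\beta\|G_{k+1}\|^2,\\
\tfrac12\|v_k\|^2-\tfrac12\|u_{k+1}\|^2&=\langle G_{k+1},v_k\rangle-\tfrac12\|G_{k+1}\|^2,\\
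\tfrac12\|u_k\|^2-\tfrac12\|v_k\|^2&=\epsilon_k\langle u_k,d_k\rangle-\epsilon_k^2K_k .
\end{aligned}
$$

Adding these identities and $\frac b2(\|G_k\|^2-\|G_{k+1}\|^2)$ gives (7). Inequality (8) follows from (6) and Young's inequality. The remaining bounds hold because $\varphi_k\ge0$ and because $d_k,v_{k-1},v_k$ are combinations of $u_k,G_k$ with bounded coefficients. ∎

### I.2 Proof of Lemma 2

We first show that approximate kinetic profiles cannot do much better than exact ones.

**Lemma S1.** *Given $C,\eta>0$, there is an integer $n$ with the following property. Let $X$ be piecewise linear on $[0,n]$, with $\|X'\|\le C$ and $K=\frac12\|X'\|^2$. Suppose that, for almost all $t$ and $\tau_1<\tau_2$ in $[0,n]$,*

$$
\partial_\tau\Gamma_X(t,\tau_2)-\partial_\tau\Gamma_X(t,\tau_1)\le\int_{\tau_1}^{\tau_2}\big(3K(\tau)-K(t)\big)\,d\tau+\frac1n.\tag{S1}
$$

*Then $\int_0^n(\rho-\rho_{\rm eff})K\ge-\eta n$.*

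**Proof.** Otherwise there is a counterexample $X$ for each $n$. Extend it by constants outside $[0,n]$ and set

$$
\Gamma^{(n)}(t,\tau)=\frac1n\sum_{j=0}^{n-1}\Gamma_X(t+j,\tau+j),\qquad K^{(n)}(t)=\frac1n\sum_{j=0}^{n-1}K(t+j).
$$

These functions, and the first derivatives of $\Gamma^{(n)}$, are locally bounded uniformly in $n$. Along a subsequence, $\Gamma^{(n)}\to\Gamma^\infty$ locally uniformly and $K^{(n)}\to K^\infty$ weak-$*$. Both limits are invariant under the unit shift.

On any compact set, all but $O(1)$ of the $n$ summands satisfy (S1), and the others are bounded. Hence the limits satisfy (S1) without the error term, which gives the inequality in (2).

The kernel $\Gamma^\infty$ is symmetric and conditionally negative definite, and $0\le\Gamma^\infty\le C^2(t-\tau)^2/2$. It is therefore half the squared distance along a Lipschitz curve in a Hilbert space (Schoenberg, 1938). Finally, $\int_0^1(\rho-\rho_{\rm eff})K^\infty\le-\eta$. Thus $K^\infty$ is a kinetic profile that contradicts the definition of $\rho_{\rm eff}$. ∎

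We now prove Lemma 2. The case $E=0$ is trivial, so we rescale to $E=1$. By (8),

$$
E_k=1+o(1)\ \text{ on }I,\qquad \sum_{k\in I}\|G_k\|^2=O(\lambda N)=o(1).
$$

This gives (10), as well as $\delta\ge2\sum_I\epsilon_kK_k-o(\lambda N)$. Put $\tilde K_k=\frac12\|d_k-U\|^2=K_k-J+o(1)$. By (9), it suffices to show that

$$
\sum_{k\in I}\epsilon_k\tilde K_k\ge\rho_*\lambda\sum_{k\in I}\tilde K_k-(\eta/2+o(1))\lambda N.\tag{S2}
$$

**Case (F).** By (5) and the Cauchy–Schwarz inequality,

$$
\|v_k-v_a\|\le\Big(N\sum_{i\in I}\|G_i\|^2\Big)^{1/2}+C\lambda N=o(1),
$$

since $\lambda N^2=o(1)$. Thus $\tilde K_k$ is constant on $I$ up to $o(1)$, and (9) gives (S2).

**Case (S).** Put $P=N/n$, which tends to infinity. Let $Y$ be the piecewise linear curve on $[0,n]$ with $Y(j/P)=y_{a-1+j}/P$. Its successive velocities are the $d_k$, $k\in I$.

For $i,k\in I$, we have $\epsilon_k|\langle d_k,y_k-y_i\rangle|\le C\lambda N=o(1)$. Hence (5), $D_{ik}\ge0$ and (10) give

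$$
\begin{aligned}
\langle y_k-y_i,v_k\rangle-\langle y_{k-1}-y_i,v_{k-1}\rangle
&=\langle d_k,v_{k-1}\rangle-\langle G_k+\epsilon_kd_k,y_k-y_i\rangle\\
&\le2K_k+\varphi_i-\varphi_k+o(1)=3K_k-K_i+o(1).
\end{aligned}
$$

Sum over $k$ and divide by $P$. Since $\partial_\tau\Gamma_Y=\langle Y(\tau)-Y(t),Y'(\tau)\rangle$, the curve $Y$ satisfies (S1) with error $o(1)$.

Now pass to $X(t)=Y(t)-tU$. Up to $o(1)$, this subtracts $2J(\tau-t)$ from $\partial_\tau\Gamma$ and $J$ from the kinetic energy. Both sides of (S1) then decrease by $2J(\tau_2-\tau_1)+o(1)$, so $X$ also satisfies (S1) eventually. Its Lipschitz constant is bounded independently of $n$, so we may fix $n$ by Lemma S1, applied with $\eta/2$.

The step function taking the values $\epsilon_k/\lambda$ on the successive pieces converges to $\rho$ in $L^1[0,n]$, because $\rho$ is bounded and continuous almost everywhere. Multiplying the conclusion of Lemma S1 by $\lambda P$ gives (S2). ∎

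### I.3 Upper bound in Theorem 1

We will use $\rho_*\le\bar\rho$, which holds because constants are kinetic profiles. Also, since $\langle G_k,y_k\rangle\ge0$,

$$
\pi_k=\langle y_{k-1},u_k\rangle+\langle G_k,y_k-d_k\rangle\ge\langle y_{k-1},u_k\rangle-CE_k.\tag{S3}
$$

Fix $0<e<R$. Then $3e<2\rho_*\le2\bar\rho$ and $e^2-2\bar\rho e+4>0$, which together imply $e^2<2$. For $\nu>e$, put

$$
\kappa=\nu(\bar\rho-e)-(2\bar\rho-3\nu)\frac e2,\qquad \kappa'=(2\bar\rho-3\nu)\frac{e^2}4-\nu+e\kappa .
$$

As $\nu\downarrow e$, we have $\kappa\to e^2/2$ and $\kappa'\to-\frac e4(e^2-2\bar\rho e+4)$. We may therefore fix $\nu>e$ with $3\nu<2\rho_*$, $\kappa>0$, $\nu^2<1+\kappa$ and $\kappa'<0$. Define

$$
V_k=E_k+\nu\lambda\pi_k+\kappa\lambda^2m_k .
$$

By (6), $\lambda^2m_k\le\varphi_k+o(E_k)$. Together with (S3) and $\nu^2<1+\kappa$, this gives $cE_k\le V_k\le CE_k$ for small $q$.

We claim that $T=V_{a+N}-(1-e\lambda N)V_a\le0$ on every block. By (12),

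$$
T\le-\delta-\nu\lambda\sum_{k\in I}\langle G_k,y_k\rangle+C_1\lambda NE,
$$

with $C_1$ independent of $n$. So we may assume that $\delta\le C_1\lambda NE$ and $\nu\sum_I\langle G_k,y_k\rangle\le C_1NE$. The terms of this sum are nonnegative, so (12) gives $|\pi_k-\pi_a|\le CNE$ on $I$.

Write $\pi=\lambda\pi_a$ and $m=\lambda^2m_a$. On $I$ we have $\lambda y_k=\lambda y_{a-1}+o(\sqrt E)$. Hence, by (10), both $\lambda\langle d_k,y_k\rangle$ and $\lambda\langle d_k,y_{a-1}\rangle$ equal $\pi+o(E)$. Lemma 2 thus applies with

$$
U=-\frac e2\lambda y_{a-1},\qquad J=-\frac e2\pi-\frac{e^2}4m .
$$

Since $K_k-J\ge-o(E)$, we may replace $2\rho_*$ by $3\nu$ in (11). By (6) and (10),

$$
\langle d_k,v_{k-1}\rangle-\langle G_k,y_k\rangle\le3K_k-E-m+o(E).
$$

Substituting these estimates and (9) into (12) yields

$$
\begin{aligned}
\frac T{\lambda N}&\le-(2\bar\rho-3\nu)J-\nu(E+m)+(\kappa-\nu\bar\rho)\pi+e(E+\nu\pi+\kappa m)+(\eta+o(1))E\\
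&=(e-\nu+\eta+o(1))E+\kappa'm .
\end{aligned}
$$

Taking $\eta<\nu-e$ proves the claim. Since $V_1\le C\|x_0\|^2$ and $E_k$ is non-increasing, $W_k\le C\exp(-e\sqrt q\,k)$ for all small $q$. ∎

### I.4 Upper bounds in Theorem 3

Fix $0<e\le2$ with $e<\frac23\rho_*$, and choose $\nu\in(e,\frac23\rho_*)$. Put $\kappa=\nu(\bar\rho+1-e)$. Since $\nu<\frac23\bar\rho$ and $e=\frac e2+\frac e2<\frac13\bar\rho+1$, we have $\kappa>\nu^2$. Define

$$
c_k=\kappa k^{e-2},\qquad A_k=\sum_{j\ge k}c_j\prod_{i=k}^{j-1}\sigma_i,\qquad \tilde A_k=\beta A_k+(1-\beta)A_{k+1}.
$$

These weights generalize the sequences $\alpha_k$ and $\tilde\alpha_k$ of Fu and Tan (2023).

By (9), the product is $(1+o(1))(j/k)^{-\bar\rho}$ uniformly for bounded $j/k$. Iterating over dyadic ranges bounds it by $C(j/k)^{-\bar\rho+\eta'}$, for any fixed $\eta'>0$, all large $k$ and all $j\ge k$. Dominated convergence then gives

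$$
\tilde A_k\sim A_k\sim\kappa k^{e-1}\int_1^\infty t^{e-2-\bar\rho}\,dt=\nu k^{e-1}.
$$

Let $M_k=A_k\pi_k+c_km_k$ and $V_k=k^eE_k+M_k$. By (S3), for large $k$,

$$
V_k\ge k^eE_k-\frac{A_k^2}{2c_k}\|u_k\|^2-CA_kE_k\ge\Big(1-\frac{\nu^2}\kappa-o(1)\Big)k^eE_k\ge ck^eE_k .
$$

To compute the increments of $M_k$, use (12) and

$$
\pi_k=\langle d_k,y_k\rangle+\beta\langle G_k,y_k\rangle-\langle d_k,v_{k-1}\rangle.
$$

The terms in $\langle d_k,y_k\rangle$ cancel because $A_k=c_k+\sigma_kA_{k+1}$, leaving

$$
M_{k+1}-M_k=A_k\langle d_k,v_{k-1}\rangle-\tilde A_k\langle G_k,y_k\rangle-c_kK_k+(c_{k+1}-c_k)m_{k+1}.
$$

The last two terms are nonpositive, and $\langle G_k,y_k\rangle\ge\varphi_k$. Therefore

$$
a^{-e}(V_{a+N}-V_a)\le-\delta+\lambda\sum_{k\in I}\big[eE+\nu\big(\langle d_k,v_{k-1}\rangle-\varphi_k\big)\big]+o(\lambda NE).\tag{S4}
$$

Each bracket is at most $C_1E$, with $C_1$ independent of $n$. If $\delta>(C_1+1)\lambda NE$, the right side of (S4) is at most $-c\lambda NE$. Otherwise, Lemma 2 with $U=0$ and $J=0$ bounds it by

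$$
\lambda\sum_{k\in I}\big[(e-\nu+\eta+o(1))E+(3\nu-2\rho_*)K_k\big].
$$

For $\eta<\nu-e$, this is again at most $-c\lambda NE$.

These estimates hold from some block start $a_0$ that does not depend on $f$ or $x_0$. By $L$-smoothness, finitely many steps of (1) give $V_{a_0}\le C\|x_0\|^2$. Summing over blocks, we obtain

$$
k^eE_k\le C\|x_0\|^2,\qquad \sum_kk^{e-1}E_k\le C\|x_0\|^2 .
$$

The first bound gives $W_k=O(k^{-e})$. If $\rho_*>3$, take $e=2$. Then (8), summation by parts and the second bound give $\sum_kk^2\|G_k\|^2\le C\|x_0\|^2$, which implies (3). ∎

## II Technical details for kinetic profiles

### II.1 Proof of Lemma 3

Let $\phi_\eta$ be a standard mollifier of width $\eta$. Put $X_1=X*\phi_{\eta^2}$ and $K_1=K*\phi_{\eta^2}$. Mollifying $\Gamma_X$ with $\phi_{\eta^2}$ in each variable separately produces $\Gamma_{X_1}(t,\tau)+z(t)+z(\tau)$, where

$$
z(t)=\tfrac12\int\|X(t-u)-X_1(t)\|^2\phi_{\eta^2}(u)\,du=O(\eta^4).
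$$

Setting $t=\tau$ shows that $z$ is periodic, so $\Gamma_{X_1}$ is invariant under the unit shift. Moreover,

$$
\partial_\tau^2\Gamma_{X_1}\le3K_1(\tau)-K_1(t)-z''(\tau).
$$

Let $X_2(t)$ be the function $u\mapsto X_1(t-u)$, regarded as an element of the vector-valued space $L^2(\phi_\eta\,du)$. Passing to $X_2$ averages the last inequality along the diagonal. It replaces $K_1$ by $K_2=K_1*\phi_\eta$, and $z''$ by $z*\phi_\eta''=O(\eta^2)$. Thus $K_2+\eta$ is strict for small $\eta$, and it tends to $K$ in $L^1[0,1]$.

For a strict profile, setting $\tau=t$ in (2) gives $\|X'\|^2\le2K-c_0$. Integrating (2) twice from $\tau=t$, in either direction, gives

$$
0\le\Gamma_X(t,t\pm T)\le\int_0^T(T-u)\big(3K(t\pm u)-K(t)-c_0\big)\,du.\tag{S5}
$$

Dividing by $T^2/2$ and letting $T\to\infty$ gives $K(t)\le3\bar K-c_0$. ∎

### II.2 Proof of Theorem 2

Let $K$ be strict and put $\Phi(l)=\int_{-l}^lK$. Apply (S5) with $T=2l$, forward from $t=-l$ and backward from $t=l$. The two weights add up to $2l$, so

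$$
2l^2\big(K(-l)+K(l)\big)\le6l\,\Phi(l).
$$

This says that $l\Phi'(l)\le3\Phi(l)$. By translation and Lemma 3, (4) holds for every kinetic profile. In particular, for $0<l\le1/2$,

$$
\int_{t_0-l}^{t_0+l}K\ge8l^3\bar K=\bar K\int_{-l}^l12t^2\,dt.\tag{S6}
$$

**(i)** A Riemann integrable function with positive mean is bounded below by a positive constant on some interval. Hence (S6) gives $\rho_{\rm eff}>0$.

For an integer $j\ge1$ and any phase $\phi$, take $X(t)=\cos(\pi jt+\phi)$ and $K=\frac12X'^2$. Direct calculation gives $3K(\tau)-K(t)-\partial_\tau^2\Gamma_X=(\pi j)^2\Gamma_X\ge0$, so $K$ is a kinetic profile. It is proportional to $1-\cos(2\pi jt+2\phi)$. Optimizing over $\phi$ gives

$$
\rho_{\rm eff}\le\bar\rho-|\hat\rho(j)|,
$$

where $\hat\rho(j)$ is the $j$th Fourier coefficient. If $\rho_{\rm eff}=\bar\rho$, all these coefficients vanish and $\rho$ is constant almost everywhere.

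**(ii)** On $[-1/2,1/2]$, the function $\rho$ is a nonnegative mixture of indicators of intervals $[-l,l]$. Hence (S6) gives $\rho_{\rm eff}\ge12\int_{-1/2}^{1/2}t^2\rho$.

For the reverse inequality, take the bouncing ball. Let $K(t)=t^2/2$ on $[-1/2,1/2]$, extended periodically, and let $X=-K$. Then $X''$ equals $-1$ plus a unit point mass at each point of $\mathbb Z+\frac12$, where $X$ is minimal. Consequently,

$$
\partial_\tau^2\Gamma_X=X'(\tau)^2+\big(X(\tau)-X(t)\big)X''(\tau)\le2K(\tau)+X(t)-X(\tau)=3K(\tau)-K(t).
$$

So $K$ is a kinetic profile, with $K(t)/\bar K=12t^2$ on $[-1/2,1/2]$. The two-valued case follows by translation. ∎

### II.3 Proof of Lemma 4

If $K$ is a strict kinetic profile, let $X$ be its curve, with $X=0$ when $K$ is constant. Otherwise take $X=0$. Write $\Gamma=\Gamma_X$.

Choose a smooth, compactly supported $\chi\ge0$ with $\|\chi\|_{L^2}=\|\chi'\|_{L^2}=1$, and put $\psi(t)=\chi(\cdot-t)\in L^2(\mathbb R)$. We first confine the curve $X$ to a bounded region, and then add a small, rapidly turning component that supplies the missing kinetic energy.

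**Confinement.** Let $\Lambda$ be large. Apply the Gaussian feature map

$$
x\mapsto\exp(-\|x\|^2/2)\bigoplus_{j\ge0}\frac{x^{\otimes j}}{\sqrt{j!}}
$$

to $X(t)/\Lambda$. This gives a smooth curve $Z$ with bounded derivatives and $\langle Z(t),Z(\tau)\rangle=\exp(-\Gamma/\Lambda^2)$. Let $\xi$ be a periodic solution of $\xi''=3(K-\bar K)$, and define

$$
a(t)=\Lambda+\xi(t)/\Lambda,\qquad Y(t)=a(t)\,Z(t)\otimes\psi(t/\Lambda^2).
$$

Then $\Gamma_Y=\frac12a(t)^2+\frac12a(\tau)^2-a(t)a(\tau)H$, where

$$
H(t,\tau)=\exp(-\Gamma/\Lambda^2)\,\langle\psi(t/\Lambda^2),\psi(\tau/\Lambda^2)\rangle\in[0,1].
$$

We have $|\partial_\tau\Gamma|\le C\sqrt\Gamma$ and $|\partial_\tau^2\Gamma|\le C(1+\sqrt\Gamma)$. It follows that $\partial_\tau H$ and $\partial_\tau^2H$ are uniformly $O(1/\Lambda)$. Discarding the nonnegative term containing $(\partial_\tau\Gamma)^2$, we also get

$$
\Lambda^2\partial_\tau^2H\ge-H\,\partial_\tau^2\Gamma-O(1/\Lambda).
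$$

Since $a(t)a(\tau)=\Lambda^2+O(1)$ and $(a^2/2)''=\xi''+O(\Lambda^{-2})$, we conclude that

$$
\partial_\tau^2\Gamma_Y\le(1-H)\,\xi''(\tau)+H\,\partial_\tau^2\Gamma+O(1/\Lambda).\tag{S7}
$$

On the diagonal, this reads $\|Y'\|^2\le\|X'\|^2+O(1/\Lambda)$. Hence $K_0=K-\frac12\|Y'\|^2$ is smooth, periodic and positive for large $\Lambda$. In the strict case, Lemma 3 gives $\xi''(\tau)\le3K(\tau)-K(t)-c_0$, so (S7) yields

$$
\partial_\tau^2\Gamma_Y\le3K(\tau)-K(t)-c_0/2.\tag{S8}
$$

**The rapid component.** With $\Lambda$ fixed and $\eta$ small, put

$$
B(t)=\eta\sqrt{2K_0(t)}\,\psi(t/\eta),\qquad \Xi=Y\oplus B.
$$

Since $\psi\perp\psi'$, the function $K_\Xi=K+O(\eta^2)$ is periodic, and it is constant when $K$ is. Splitting the two copies of $L^2(\mathbb R)$ along intervals of lengths $\Lambda^{-2}$ and $\eta^{-1}$ gives the required components $\Xi_j$. Furthermore,

$$
-\langle\Xi'',\Xi\rangle=2K_\Xi-\big(\tfrac12\|\Xi\|^2\big)''=3\bar K-K+O(\Lambda^{-2})+O(\eta^2).
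$$

Because $\max K<\mathcal E<3\bar K$, the first condition in (14) holds for large $\Lambda$ and then small $\eta$.

Let $C_2$ exceed the diameter of the support of $\chi$. For $|t-\tau|\le C_2\eta$, the double integral in (13) gives

$$
\Delta(t,\tau)=K_0(\tau)\,\|\psi'(t/\eta)-\psi'(\tau/\eta)\|^2+O\big((t-\tau)^2/\eta\big)\ge c\,(t-\tau)^2/\eta^2.
$$

Here we used $\|\psi'(u)-\psi'(0)\|\ge c|u|$ for $|u|\le C_2$, which holds because $\chi''\ne0$ and $\chi'$ has no nonzero period. Thus $\Xi$ is a local model.

For $|t-\tau|>C_2\eta$, we have $B(t)\perp B(\tau)$, and hence $\partial_\tau^2\Gamma_B=\eta^2K_0''(\tau)$. In the strict case, (S8) then gives $\Delta\ge c_0/4$ for small $\eta$, so $\Xi$ is a model. ∎

## III Technical details for the lower bounds

### III.1 Proof of Lemma 5

We sample the model at times $t_k$. In case (S), take $t_k=k/P$ in the strongly convex setting and $t_k=k^{1-p}$ in the general convex setting. In case (F), take $t_k=q^{3/8}k$ and $t_k=k^{1/4}$, respectively. With $\omega_k=t_{k+1}-t_k$, we always have

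$$
\lambda_k=o(\omega_k),\qquad \omega_k^2=o(\lambda_k),\qquad q=o(\omega_k^2).\tag{S9}
$$

While $t_k$ ranges over an interval of bounded length, each of $\omega_k,\lambda_k,w_k$ is constant up to a factor $1+o(1)$.

**Points and gradients.** Fix a large $j$ and work in $\mathcal H_j$, on the indices with $|t_k-j|\le\ell+1$. Let $\omega,w$ be the values of $\omega_k,w_k$ at the first such index. Starting from $y=v=0$, run (5) with

$$
G_k=-\sqrt w\,\omega\,g(t_k),
$$

where $g$ is smooth and supported in $[j-\ell,j+\ell]$. Since $\epsilon_k=o(\omega)$, the variables $(\omega y_k,v_k)/\sqrt w$ follow Euler's scheme for $y''=g$ with error $o(\omega)$ per step, over $O(1/\omega)$ steps. They therefore approximate its solution and derivative to within $o(1)$.

For $g=\Xi_j''$, the scaled terminal state is $o(1)$. To make it exactly zero, fix smooth scalar functions $g_1,g_2$ supported in $[-\ell,\ell]$ whose zeroth and first moments form an invertible matrix. The scaled terminal states produced by $g_1(\cdot-j)$ and $g_2(\cdot-j)$ then form a uniformly invertible matrix. By linearity, there are $z_1,z_2\in\mathcal H_j$ of norm $o(1)$ such that

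$$
g=\Xi_j''+z_1g_1(\cdot-j)+z_2g_2(\cdot-j)
$$

has terminal state zero.

Extend this solution by zero and sum over all large $j$. The result obeys (5) for all $k\ge1$. Beyond an initial segment, it satisfies

$$
\begin{aligned}
y_k&=\sqrt{w_k}\,\omega_k^{-1}\big(\Xi(t_k)+o(1)\big),& d_k&=\sqrt{w_k}\big(\Xi'(t_k)+o(1)\big),\\
G_k&=-\sqrt{w_k}\,\omega_k\big(\Xi''(t_k)+o(1)\big),\quad& G_{k+1}-G_k&=-\sqrt{w_k}\,\omega_k^2\big(\Xi'''(t_k)+o(1)\big).
\end{aligned}\tag{S10}
$$

**Function values.** Define $\varphi_k$, up to an additive constant, by the trapezoidal rule

$$
\varphi_{k+1}-\varphi_k=\tfrac12\langle G_k+G_{k+1},d_{k+1}\rangle .
$$

Then $D_{k,k+1}=\frac12\langle G_{k+1}-G_k,d_{k+1}\rangle=O(w_k\omega_k^2)$. By (7), (S9) and (S10),

$$
E_k-E_{k+1}=w_k\big(2\epsilon_kK_\Xi(t_k)+o(\lambda_k)\big).
$$

This is summable, and we fix the constant so that $E_k\to0$. Sum period by period in case (S), or block by block in case (F). The definition of $e$ gives

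$$
E_k=(e\mathcal E+o(1))\sum_{i\ge k}\lambda_iw_i=(\mathcal E+o(1))w_k.
$$

Hence

$$
\varphi_k=w_k\big(\mathcal E-K_\Xi(t_k)+o(1)\big).\tag{S11}
$$

**Interpolation inequalities.** By (14), (S10) and (S11), both $D_{k*}=\varphi_k$ and $D_{*k}=\langle G_k,y_k\rangle-\varphi_k$ are at least $cw_k$. The terms subtracted to form $Q_{k*}$ and $Q_{*k}$ are $O\big(w_k(\omega_k^2+q/\omega_k^2)\big)=o(w_k)$. So $Q_{k*},Q_{*k}\ge0$.

Next suppose that $|t_i-t_k|\le2\ell+2$. Let $y(\cdot)$ and $G(\cdot)$ interpolate the data linearly between the sampling times. The trapezoidal rule gives exactly

$$
D_{ik}=\int_{t_k}^{t_i}\!\!\int_{t_k}^u\langle G'(u'),y'(u)\rangle\,du'\,du .
$$

By (S10) and (13), this equals $w_k\big(\Delta(t_i,t_k)+o(1)(t_i-t_k)^2\big)$. By (S9) and (S10), also $D_{ik}-Q_{ik}=o(w_k)(t_i-t_k)^2$. Thus (14) gives $Q_{ik}\ge0$. For a local model, the same argument covers $|i-k|\le n_0$.

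If $|t_i-t_k|>2\ell+2$, the vectors at indices $i$ and $k$ lie in orthogonal subspaces. Then $Q_{ik}=Q_{i*}+Q_{*k}\ge0$.

**The initial segment.** We have verified all required inequalities except those involving an index below some $k_0$. The remaining $Q_{ij}$ are bounded below, because the data are bounded.

Run (1) on the scalar function $\mu_0x^2/2$, with $\mu<\mu_0<L$ and $x_0=1$, where $\mu=0$ in the general convex setting. The iterate $x_k$ is a polynomial in $\mu_0$ of degree exactly $k$. So, for all but countably many $\mu_0$, the iterates are distinct and nonzero. They tend to zero, since (8) gives $\sum\|G_k\|^2<\infty$.

For this scalar run, $Q_{ij}$ equals the squared distance between the two corresponding query points, multiplied by

$$
\frac{s(\mu_0-\mu)(L-\mu_0)}{2(L-\mu)}>0 .
$$

It is therefore bounded away from zero over the remaining pairs $i\ne j$.

Append a large multiple of the scalar run as one more orthogonal coordinate. This preserves (5), and both $\varphi_k$ and $Q_{ij}$ add. All required inequalities now hold, and $\varphi_k\ge cw_k$ for large $k$ by (S11). ∎

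### III.2 Lower bounds in Theorems 1 and 3

For each $k$, the data of Lemma 5 up to index $k+1$ span a finite-dimensional space. By the interpolation theorem, they form a run of (1) on a function in the required class, with $x^*=0$ and $f^*=0$. The initial point does not depend on $k$, and $sf(x_k)\ge\varphi_{k+1}$. Hence $W_k\ge cw_k$ for large $k$, where $c$ may depend on $q$ but not on $k$.

In case (S), use Lemma 3 to choose a strict $K$ with $\overline{\rho K}/\bar K$ close to $\rho_{\rm eff}$. In case (F), choose $K=1$. Applying Lemma 4 with $\mathcal E$ close to $3\bar K$ makes $e$ arbitrarily close to $\frac23\rho_*$.

The iterates of (1) lie in $x_0$ plus the span of past gradients. Every such method satisfies $W_k\ge3/(32(k+1)^2)$ on $\mathcal F^1_L$ (Nesterov, 2018, Theorem 2.1.7). This completes the proof of Theorem 3.

For Theorem 1, we have $R=\frac23\rho_*$ when $\bar\rho\le2$. It remains to obtain the second term in $R$ when $\bar\rho>2$. Take $f(x)=\mu x^2/2$ and $\lambda=\sqrt q$. By (5), one period multiplies the vector $(\lambda y_k,v_k)$ by

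$$
\begin{pmatrix}1&0\\0&1\end{pmatrix}+\lambda P\left[\begin{pmatrix}0&1\\-1&-\bar\rho\end{pmatrix}+o(1)\right].
$$

The limiting matrix in brackets has distinct negative eigenvalues $z_\pm=\frac12\big(-\bar\rho\pm\sqrt{\bar\rho^2-4}\big)$, with eigenvectors $(1,z_\pm)$. The initial vector is a multiple of $(1,0)$, so for small $q$ it has a nonzero component along the slowly decaying eigenvector. Within a period the state changes by a relative amount $o(1)$. Therefore

$$
x_k^2\ge c\exp\big((2z_++o(1))\lambda k\big)
$$

for large $k$. This completes the proof of Theorem 1. ∎

### III.3 Proof of Theorem 4

Let $\eta>0$ be small. Since $\rho$ vanishes on an interval of length greater than $1/3$, there is a smooth 1-periodic $K$ with $\eta\le K\le1$ and $\bar K>1/3$, such that $K=\eta$ wherever $\rho\ne0$.

Choose $1<\mathcal E<3\bar K$. Lemma 4 gives a local model with $2\,\overline{\rho K_\Xi}/\mathcal E\le3\eta\bar\rho$, which is below the prescribed $e$ for small $\eta$. Apply Lemma 5 and set

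$$
x_{k-1}=y_k+\beta G_k,\qquad g_{k-1}=G_k/s,\qquad f_{k-1}=\big(\varphi_k+\tfrac\beta2\|G_k\|^2\big)/s .
$$

These triples obey (1) and satisfy $f_k\ge ck^{-e}$ for large $k$. The interpolation theorem applies to any $n_0$ consecutive triples together with the index $*$. ∎
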